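# THE ORACLE COMPLEXITY OF SHARP SETS OF MINIMA NEAR THE NOISE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nedić and Bertsekas showed that a convex function with a $\mu$-sharp set of minima can be minimized exactly from subgradients with persistent errors of norm at most $R<\mu$. We determine the cost of doing so in $\Re^n$ when the margin $\gamma=1-R/\mu$ is below an absolute constant and function values are not available. For $\kappa\mu$-Lipschitz functions with $\kappa\ge2$, the optimal number of noisy subgradients per digit of accuracy is $\min\{n/\gamma,\ \kappa^2/\gamma^2\}$, up to logarithmic factors. For distance functions ($\kappa=1$) it is $1/\gamma$, up to an absolute constant. The lower bounds apply to all randomized methods. They require only that $n$ exceed a constant times $\ln^3(\kappa N/\gamma)$, where $N$ is the number of subgradients. In particular, no method has complexity polynomial in $n$ and $\ln(1/\gamma)$, although cutting planes achieve this when the minimizer is unique.

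## 1. INTRODUCTION

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1.1}$$

with $f:\Re^n\to\Re$ convex and $X$ a known closed convex set. We write $f^*$ for the optimal value, $X^*$ for the optimal set, $\|\cdot\|$ for the Euclidean norm, $x'y$ for the inner product, and $\mathcal P_X$ for projection on $X$. The function $f$ is $C$-Lipschitz and has a sharp set of minima, meaning that $X^*\ne\emptyset$ and

$$f(x)-f^*\ge\mu\, dist(x,X^*),\qquad\forall\ x\in X. \tag{1.2}$$

A method obtains information on $f$ by choosing points $x_k\in X$, at which an oracle returns

$$\tilde g_k=g_k+r_k,\qquad g_k\in\partial f(x_k),\qquad \|r_k\|\le R<\mu. \tag{1.3}$$

The noise $r_k$ may be any function of $k$ and $x_k$. The method knows $C,\mu,R$, a point $x_0\in X$, and a bound $D\ge dist(x_0,X^*)$. It chooses $x_1,\dots,x_N$ and an output $x_{N+1}$ by arbitrary measurable, possibly randomized, rules. We put

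$$\gamma=1-\frac R\mu,\qquad \kappa=\frac C\mu,\qquad H=\min\Big\{\frac n\gamma,\ \frac{\kappa^2}{\gamma^2}\Big\},\qquad \Lambda=\ln\frac{\kappa N}{\gamma}.$$

Exact convergence under the condition $R<\mu$ goes back to Polyak [Pol78] for a unique minimizer. It was extended to sets of minima by Solodov and Zavriev [SoZ98] for compact $X$, and by Nedić and Bertsekas [NeB10] in general. Johnstone and Moulin [JoM20] obtained linear rates, with $O(\kappa^2/\gamma^2)$ iterations per digit (see also Bolte, Le, Moulines, and Pauwels [BLM24]). On the side of lower bounds, Wang [Wan25] found the exact minimax rate under (1.2) for noiseless subgradient-span methods in dimension $n>N$. Gösgens and Van Parys [GoV25] treated Lipschitz convex functions with a budget on the total noise.

These works do not say what can be done when $N$ is much larger than $n$. Without noise, cutting plane methods then take over, and the conditioning of the problem enters only through its logarithm (Nemirovski and Yudin [NeY83]). The same is true with noise if the minimizer is unique, because every noisy subgradient still defines a valid cut. If $X^*$ is a larger set, the cut at $x$ retains the minimizer nearest to $x$, but it may discard the minimizers retained by earlier cuts.

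We show that no method can overcome this difficulty. For $\gamma$ below an absolute constant, and $n$ at least a constant times $\Lambda^3$, we prove the following.

(a) Distance functions of polytopes require order $1/\gamma$ calls per digit. A normalized subgradient method attains this, so it is optimal within a constant factor already in polylogarithmic dimension.

(b) For $\kappa\ge2$, order $H/\Lambda^4$ calls per digit are necessary, and order $H\ln(\kappa/\gamma)$ are sufficient. Thus the costs of the dimension and of the noise multiply. The subgradient method is optimal up to logarithms as soon as $n\ge\kappa^2/\gamma$.

The lower bounds are our main contribution. To our knowledge, no earlier lower bound for this problem exceeded the cutting plane cost of order $n\ln(\kappa/\gamma)$ per digit. Blanchard [Bla24] obtained a different obstruction to cutting planes by limiting memory, whereas our methods have unlimited memory.

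Several tools are borrowed. Revealing random directions one at a time is a standard device (see Nemirovski [Nem94]), as is hiding signs in a maximum norm ([NeY83], [BGP17]). Our coefficients (3.1) modify the square-root factorization of the triangular matrix of ones ([Ben77], [FHU23]). The cutting plane bound uses accuracy certificates in the sense of Nemirovski, Onn, and Rothblum [NOR10].

**Motivating Example**

Suppose that a remote node knows a closed convex set $K$, and that we wish to find a point of $K$. Given $x\notin K$, the node transmits a coarse version of the direction from $\mathcal P_K[x]$ to $x$, with an angular error of at most $\pi/2-\phi$. This corresponds to (1.3) with $f=dist(\cdot,K)$ and $\gamma=1-\cos\phi$.

If $K$ is a point, $O(n\ln(1/\phi))$ messages halve the distance to $K$. If $K$ is a polytope, $\phi$ is small, and the errors are the worst possible, then gaining one digit takes order $1/\phi^2$ messages, even in dimension $O(\ln^3(1/\phi))$.

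**Paper Organization**

Section 2 gives the upper bounds. In Section 3 we construct a polytope whose distance function presents a long sequence of false minimizers. In Section 4 we modify this function so that each false minimizer withstands many queries. Section 5 combines the bounds and discusses inexact function values.

## 2. UPPER BOUNDS

We begin with the subgradient method. Part (a) below is known in essence ([Pol78], [JoM20]), and part (b) follows from the same argument.

**Proposition 2.1:** Let $\gamma\le1/4$. With $N$ calls, a projected subgradient method finds a point whose distance to $X^*$ is at most

(a) $D\big(1-\gamma^2/(4\kappa^2)\big)^{N/2}$ in general;

(b) $D(1-\gamma)^N$ if $\kappa=1$.

**Proof:** It suffices to analyze one step from a point $x$ with $d=dist(x,X^*)\le D$.

For (a), let $\chi=(\mu-R)/(C+R)\ge\gamma/(2\kappa)$, and move to $\mathcal P_X[x-\chi D\tilde g/(C+R)]$. Here $\tilde g'(x-\mathcal P_{X^*}[x])\ge(\mu-R)d$.

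For (b), let $\chi^2=1-(1-\gamma)^2$, and move to $\mathcal P_X[x-\chi D\tilde g/\|\tilde g\|]$, staying at $x$ if $\tilde g=0$. When $d>0$, Eq. (1.2) and $\|g\|\le\mu$ force $g=\mu(x-\mathcal P_{X^*}[x])/d$. The angle between $g$ and $\tilde g$ has cosine at least $\chi$.

In both cases the new squared distance is at most $d^2-2\chi^2Dd+\chi^2D^2$. This is convex in $d\in[0,D]$ and $\chi^2\le1/2$, so it is at most $(1-\chi^2)D^2$. **Q.E.D.**

Cutting planes can be used after a regularization, but the guaranteed progress of a full run is small.

**Proposition 2.2:** With $\lceil3n\ln(12\kappa/\gamma)\rceil$ calls, one can find a point of $X$ within distance $(1-\gamma/2)D$ of $X^*$. If $X^*$ is known to be a single point, the same number of calls gives distance $D/2$.

**Proof:** Let $Y=\{x\in X\mid\|x-x_0\|\le D\}$, and let $x^*=\mathcal P_{X^*}[x_0]\in Y$. For a query $x_k\in Y$, put $q_k=\tilde g_k+(R/D)(x_k-x_0)$. We have

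$$(x_k-x_0)'(x_k-x^*)\ge\tfrac12\big(\|x_k-x^*\|^2-D^2\big)\ge D\|x_k-x^*\|-D^2,$$

so Eqs. (1.2) and (1.3) give

$$q_k'(x_k-x^*)\ge\mu\,dist(x_k,X^*)-RD. \tag{2.1}$$

Apply the center of gravity method to $Y$, within its affine hull, with the cuts $q_k'(y-x_k)\le0$. If some $q_k$ is orthogonal to $Y-Y$, then $x_k$ is the desired point by (2.1). Otherwise, by Grünbaum's theorem [Grü60], each cut leaves at most a fraction $1-1/e$ of the volume.

Let $\chi=\gamma/(12\kappa)$. For each $y\in Y$, the set $y+\chi(Y-y)$ has larger volume than the final set, so one of its points is removed by some cut $k$. Since $\|q_k\|\le3C$, that cut satisfies $q_k'(x_k-y)\le6CD\chi=\gamma\mu D/2$. By the minimax theorem, there are convex weights $\lambda_k$, computable from the answers, such that

$$\sum_k\lambda_kq_k'(x_k-y)\le\gamma\mu D/2,\qquad\forall\ y\in Y.$$

Taking $y=x^*$ and using (2.1) and convexity of the distance, we see that $\sum_k\lambda_kx_k$ is the desired point.

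If $X^*=\{x^*\}$, use $q_k=\tilde g_k$, and replace (2.1) by $q_k'(x_k-x^*)\ge\gamma\mu\|x_k-x^*\|$. **Q.E.D.**

## 3. A LOWER BOUND FOR DISTANCE FUNCTIONS

In this section and the next, $X=\Re^n$. By scaling and translation, we may take $\mu=D=1$ and choose $x_0$ freely.

We construct points $c_0,c_1,\dots$ that approach a polytope $K$ slowly. At time $t$, the oracle answers as though a minimizer were located near $c_t$. This answer is admissible because the true gradient at $c_t$ is built from random vectors that have not yet been revealed.

We fix a sufficiently small absolute constant $\theta>0$. The constants hidden in $O(\cdot)$ in Sections 3 and 4 are absolute and do not depend on $\theta$. Given an integer $m\ge1$, define

$$\varphi=\sqrt{8\gamma},\qquad \beta=\frac{40\varphi}{\theta^2},\qquad M=\Big\lceil\frac3{\beta^2}\Big\rceil,\qquad L=1+\ln M,\qquad \eta=\frac{\theta^9}{L\sqrt m},\qquad \ell=\Big\lfloor\frac n3\Big\rfloor.$$

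Only $m=1$ is needed in this section. The number of stages of the construction is denoted by $T$.

**Assumption 3.1:** We have $\gamma\le\gamma_0$, $n\ge A_0m\Lambda^3$, and $1\le T\le N+1$.

Here $\gamma_0$ is sufficiently small and $A_0$ is sufficiently large, both depending only on $\theta$. In particular, since $L\le2\Lambda$, we can ensure that

$$\beta L\le\theta,\qquad m<\ell,\qquad e^{-\ell\eta^2/8}\le(\gamma/N)^3.$$

**The Polytope**

Let $\psi_i$, for integer $i$, be independent Gaussian vectors in $\Re^\ell$ with mean zero and covariance $I/\ell$. Define

$$a_k=\mathbf 1_{\{k=0\}}+\frac1{\sqrt{L(k+1)}}\quad(0\le k<M),\qquad b_k=\sqrt{\frac L{L+k}}\quad(1\le k\le M), \tag{3.1}$$

with all other coefficients zero, and let

$$V_j=\sum_ka_k\psi_{j-k},\qquad h_s=\sum_kb_k\psi_{s+k}.$$

The vector $h_s$ is independent of all $V_j$ with $j\le s$, yet it is correlated with each of the next $M$ of them.

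**Lemma 3.1:** Let Assumption 3.1 hold. With probability $1-O(\gamma)$, we have for all $0\le s,j\le T$

$$\|V_j\|\le3,\qquad\|h_s\|\le2L,\qquad\|h_s-h_j\|^2\le3\min\{|s-j|,L^2\},$$

$$|h_s'V_j|\le0.05\ \text{ if } j\le s,\qquad h_s'V_j\ge0.95\ \text{ if } s<j\le s+M,\qquad h_s'V_j\ge-0.05\ \text{ if } j>s+M.$$

**Proof:** Since $\sum_{k=1}^M1/k\le L$, we have $\|a\|\le2$ and $\|b\|\le L$. The sequence $b$ takes values in $[0,1]$ and has total variation at most 2. Hence its squared distance from its shift by $i$ places is at most $2\min\{i,L^2\}$.

For $i=j-s$, the mean of $h_s'V_j$ is $\sum_kb_ka_{i-k}$. It is always nonnegative, and it is zero for $i\le0$. For $1\le i\le M$ it equals

$$b_i+\sum_{k=1}^i\frac1{\sqrt{(L+k)(i-k+1)}}\ge\frac{\sqrt L+\sqrt i}{\sqrt{L+i}}\ge1.$$

The chi-square tail bound gives $\Pr\big(\big|\|\psi_0\|^2-1\big|>\eta\big)\le2e^{-\ell\eta^2/8}$. By polarization, the inner product of $\sum\alpha_i\psi_i$ and $\sum\bar\alpha_i\psi_i$ is within $\eta\|\alpha\|\|\bar\alpha\|$ of its mean, except with probability $4e^{-\ell\eta^2/8}$. A union bound over $O(N^2)$ inner products completes the proof. **Q.E.D.**

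Let $\mathcal E$ be the event of Lemma 3.1. We split vectors into blocks,

$$x=(p,y,\tau,z)\in\Re^\ell\times\Re^{n-\ell-1-m}\times\Re\times\Re^m,$$

identify each block with a subspace of $\Re^n$, and write $\bar x=(p,0,\tau,z)$.

Let $w$ be a uniformly random unit vector of the $y$-block, and let $\sigma_0,\dots,\sigma_T$ be uniform in $\{-1,1\}^m$. All the random elements are independent. Let $S$ be the subspace of the $y$-block orthogonal to $w$, and let $x^\perp$ be the projection of $x$ on $S$. For $0\le s\le T$, define

$$d_s=\tfrac12(1-\beta^2)^s,\qquad p_s=-\frac{10}\beta\sum_{i=1}^s(d_{i-1}-d_i)V_i,\qquad z_s=\frac{\theta^2\beta d_s}{\sqrt m}\,\sigma_s,$$

$$c_s=(p_s,0,d_s/\beta,z_s),\qquad \hat c_s=(p_s,0,d_s/\beta,0).$$

On $\mathcal E$, choose $\rho_s\ge1/2$ so that $u_s=(\beta h_s/4,\ \rho_sw,\ 0,\ 0)$ is a unit vector, and let

$$v_s=c_s-d_su_s,\qquad K=\mathrm{conv}\{v_0,\dots,v_T\}.$$

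Note that $\|u_s-w\|\le\beta L$ and that $K$ is orthogonal to $S$. We take $x_0=\hat c_0$, which is deterministic and satisfies $dist(x_0,K)\le1$. All statements about $K$ are made under Assumption 3.1 and on $\mathcal E$.

The next lemma shows that $K$ has a corner at each $v_s$, with a normal cone of angle at least of order $\beta$ around $u_s$.

**Lemma 3.2:** For $s\ne j$ and $\Delta=|d_s-d_j|$, we have

$$\Delta\ge\beta^2\max\{d_s,d_j\},\qquad u_s'(v_j-v_s)\le-\Delta/3,\qquad\|v_j-v_s\|\le34\Delta/\beta.$$

**Proof:** Let $i=|s-j|$ and $d=\max\{d_s,d_j\}$. Then $\Delta=d\big(1-(1-\beta^2)^i\big)\ge\beta^2d$. Since $|\rho_s-\rho_j|\le\beta\|h_s-h_j\|/4$ and $\beta L\le1$,

$$\|u_s-u_j\|^2\le\tfrac38\min\{\beta^2i,1\}\le\Delta/d. \tag{3.2}$$

We also have

$$u_s'(v_j-v_s)=\tfrac\beta4h_s'(p_j-p_s)+(d_s-d_j)+\tfrac12d_j\|u_s-u_j\|^2.$$

If $j<s$, the three terms are at most $0.125\Delta$, $-\Delta$, and $\Delta/2$.

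If $j>s$, the first term equals $-2.5\sum_{k=s+1}^j(d_{k-1}-d_k)h_s'V_k$. The indices $k>s+M$ carry at most a fraction $(1-\beta^2)^M\le0.05$ of the total weight $\Delta$. Hence the three terms are at most $-2.25\Delta$, $\Delta$, and $\Delta/2$. This proves the second relation.

Finally, $\|c_j-c_s\|\le31\Delta/\beta+2\theta^2\beta d\le32\Delta/\beta$. By (3.2), $\|d_ju_j-d_su_s\|\le\Delta+\sqrt{d\Delta}\le2\Delta/\beta$. **Q.E.D.**

For $1\le s\le T$, define the *zone* $Z_s$ and its *core* $Z_s^0$ by

$$Z_s=\big\{x\ \big|\ \|\bar x-\hat c_s\|\le\beta d_s/400,\ \|y\|\le100d_s\big\},$$

$$Z_s^0=\big\{x\ \big|\ \|\bar x-\hat c_s\|<2\theta^2\beta d_s,\ \|y\|\le3d_s\big\}.$$

The zones are disjoint, because $|\beta\tau-d_s|\le\beta^2d_s/400$ on $Z_s$.

Let $h_{s,t}=\sum_{k\le t-s}b_k\psi_{s+k}$ be the part of $h_s$ revealed by time $t$, so that $h_{t,t}=0$. We call $x$ *$t$-typical* if

$$|w'y|\le\eta\|y\|, \tag{3.3}$$

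$$|(h_s-h_{s,t})'(p-p_s)|\le\eta L\|p-p_s\|,\qquad 1\le s\le t, \tag{3.4}$$

$$x\notin Z_s,\qquad t<s\le T. \tag{3.5}$$

**Lemma 3.3:** Let Assumption 3.1 hold, and let $0\le t\le T$. Suppose that $x$ is a function of an independent random seed, the signs $\sigma_s$, and the vectors $\psi_i$ with $i\le t$. Then $x$ is $t$-typical with probability $1-O(\gamma/N^2)$.

**Proof:** Both $w$ and $h_s-h_{s,t}$ are independent of $(x,p_s)$ for $s\le t$. By the spherical and Gaussian tail bounds, each inequality in (3.3) and (3.4) fails with probability at most $2e^{-\ell\eta^2/2}$.

For $s>t$, condition on everything except $\psi_s$. Then $x$ is fixed, and $p_s$ is a fixed vector minus $10\beta d_{s-1}a_0\psi_s$, where $a_0\ge1$. Thus $x\in Z_s$ requires $\psi_s$ to lie in a fixed ball of radius $1/10$. The Gaussian measure of such a ball is largest when its center is zero, and is then at most $2e^{-\ell\eta^2/8}$. Summing over the $T+1$ conditions gives the result. **Q.E.D.**

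Within a zone, the distance to $K$ has an explicit form. Let $U_s=\mathrm{span}(u_s)+S$. We denote by $B_s(x)$ the norm of the projection of $x-v_s$ on $U_s$, and we put $Q_s(x)=\|x-v_s\|^2-B_s(x)^2$.

**Lemma 3.4:** Let $x\in Z_s$ satisfy (3.3), and put $\zeta=\bar x-c_s$ and $\omega=w'y$. Then $\mathcal P_K[x]=v_s$, $\ Q_s(x)\le\beta^2d_s^2$, and

$$u_s'(x-v_s)=d_s+u_s'\zeta+\rho_s\omega\in[0.9d_s,\,1.1d_s], \tag{3.6}$$

$$\Big|\sqrt{Q_s(x)}-\sqrt{\|\zeta\|^2-(u_s'\zeta)^2}\Big|\le100\eta L\beta d_s. \tag{3.7}$$

**Proof:** We have $|\omega|\le100\eta d_s$ and

$$x-v_s=(d_s+\omega)u_s+\big[\zeta+\omega(w-u_s)\big]+x^\perp.$$

The bracket is orthogonal to $S$, and its norm is at most $(1/400+\theta^2+100\eta L)\beta d_s\le\beta d_s/300$. Its component orthogonal to $u_s$ has norm $\sqrt{Q_s(x)}$. This gives the bound on $Q_s(x)$ and Eqs. (3.6) and (3.7). By Lemma 3.2,

$$(x-v_s)'(v_j-v_s)\le\Big(-\frac16+\frac{34}{300}\Big)d_s|d_s-d_j|\le0,\qquad\forall\ j,$$

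so $v_s$ is the projection of $x$ on $K$. **Q.E.D.**

**The Oracle**

Let $e_t(x)=0$ for $x\in Z_t^0$. Outside $Z_t^0$, let $e_t(x)$ be the unit vector along $\bar x-\hat c_t$ if $\|y\|\le3d_t$, and along $x-\hat c_t$ if $\|y\|>3d_t$. The only random vectors involved in $e_t$ are the $\psi_i$ with $i\le t$.

**Lemma 3.5:** Let $t\ge1$, and let $x$ satisfy (3.3) and (3.4). Then $dist(x,K)\ge d_t/2$. If in addition $x\notin Z_t^0$, the gradient $u$ of $dist(\cdot,K)$ at $x$ satisfies

$$\|u-\varphi e_t(x)\|\le1-\varphi^2/2. \tag{3.8}$$

**Proof:** For $x\in Z_t^0$, apply Lemma 3.4. Otherwise write $e=e_t(x)$ and $d=d_t$. For (3.8) it suffices to show that $u'e\ge\varphi$.

Suppose first that $\|y\|\le3d$. The point $x^\circ=\hat c_t+y+2\theta^2\beta d\,e$ lies in $Z_t$, so its projection on $K$ is $v_t$, and $d/2\le\|x^\circ-v_t\|\le5d$. By (3.4) with $s=t$, we have $|u_t'e|\le\beta\eta L/4$. Hence

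$$(x^\circ-v_t)'e\ge2\theta^2\beta d-\|z_t\|-\beta\eta Ld/4\ge\theta^2\beta d/2.$$

Thus the distance function has slope at least $\theta^2\beta/10=4\varphi$ at $x^\circ$ in the direction $e$. Since $x$ lies on the ray from $x^\circ$ in that direction, convexity gives $u'e\ge4\varphi$ and $dist(x,K)\ge d/2+4\varphi\|x-x^\circ\|$. In particular,

$$dist(x,K)\ge4\varphi\|\bar x-\hat c_t\|. \tag{3.9}$$

This last inequality also holds in the core, where the distance is at least $d/2$.

Now suppose that $\|y\|>3d$, and let $\varrho=dist(x,K)$. Since $\varrho\ge\|x^\perp\|$, we have $\|y\|\le1.01\varrho$. Therefore $\varrho\ge d/2$ and $dist(\hat c_t,K)\le1.1d\le0.4\varrho$. Applying (3.9) to $\bar x$, we obtain

$$4\varphi\|x-\hat c_t\|\le dist(\bar x,K)+4\varphi\|y\|\le\varrho+(1+4\varphi)\|y\|\le2.2\varrho.$$

By convexity, $u'(x-\hat c_t)\ge0.6\varrho\ge\varphi\|x-\hat c_t\|$. **Q.E.D.**

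**Proposition 3.1:** There are absolute constants $\gamma_0,A>0$ with the following property. Let $\gamma\le\gamma_0$, $N\ge1$, $n\ge A\ln^3(N/\gamma)$, and $X=\Re^n$. For every method with $N$ calls, there are a polytope $K$ with $dist(x_0,K)\le D$ and an oracle (1.3) for $f=\mu\,dist(\cdot,K)$ such that, with probability at least $3/4$,

$$\min_{1\le k\le N+1}dist(x_k,X^*)\ge\frac D5\,e^{-A\gamma N}.$$

**Proof:** Take $\kappa=m=1$ and $T=N+1$. Run the method with the *nominal* answers $\tilde g_t=\varphi e_t(x_t)$, which are defined whether or not $\mathcal E$ occurs.

In this run, $x_t$ depends only on the seed and on the $\psi_i$ with $i\le t-1$. By Lemmas 3.1 and 3.3, with probability at least $3/4$, the event $\mathcal E$ occurs and every $x_t$ is both $(t-1)$-typical and $t$-typical. In that case $x_t\notin Z_t$. By Lemma 3.5, every answer then has error at most $1-\varphi^2/2\le R$, and

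$$dist(x_t,K)\ge d_T/2\ge\tfrac15e^{-2\beta^2N},\qquad 1\le t\le N+1.$$

By averaging, there is a realization of the construction, belonging to $\mathcal E$, for which all this has probability at least $3/4$ over the seed. Fix that realization. Let the oracle return the nominal answer whenever it satisfies (1.3), and an exact subgradient otherwise. On the event just described, the actual and nominal runs coincide. Finally, $\beta^2$ is a constant multiple of $\gamma$. **Q.E.D.**

## 4. A LOWER BOUND FOR GENERAL $f$ WITH A SHARP SET OF MINIMA

The oracle of Section 3 advances after every query, because it has no admissible answer in the core $Z_t^0$. We now raise the function over each core, in such a way that the oracle need not advance until the method has found all the signs $\sigma_t$.

Let $|z|=\sqrt m\,\|z\|_\infty$, $\ \nu=\theta^3\beta^2$, and $[\,\cdot\,]_+=\max\{\cdot,0\}$. For $1\le s\le T$, define

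$$W(x)=\theta\beta\big[\,|z|-3\theta^2\beta^2\tau\big]_+,\qquad F(x)=dist(x,K)+W(x),$$

$$\Phi_s(x)=\max_{1/200\le\alpha\le1}\Big\{\alpha\,u_s'x+\sqrt{1-\alpha^2}\,\|x^\perp\|\Big\},$$

$$F_s(x)=\Big(1-\frac\nu{16}\Big)\Phi_s(x-v_s)+\theta\beta|z-z_s|.$$

The function $\Phi_s$ is sublinear, and its subgradients lie in the unit ball of $U_s$.

The plain maximum of $F$ and the $F_s$ would be unsuitable, since a method could locate its kinks and so learn about $w$ and $h_s$. We use instead

$$f(x)=\max_{1\le s\le T}\ \max_{0\le\lambda\le1}\Big\{(1-\lambda)F(x)+\lambda F_s(x)-\frac{\nu d_s}4\lambda^2\Big\}. \tag{4.1}$$

With $E_s=F_s-F$, the inner maximum is attained at

$$\lambda_s(x)=\mathcal P_{[0,1]}\big[2E_s(x)/(\nu d_s)\big]. \tag{4.2}$$

**Lemma 4.1:** The function $f$ is convex and $(1+2\theta\beta\sqrt m)$-Lipschitz. It vanishes on $K$ and satisfies $f\ge dist(\cdot,K)$.

**Proof:** The functions $F$ and $F_s$ are convex and have the stated Lipschitz constant, so the same holds for $f$. Taking $\lambda=0$ gives $f\ge dist(\cdot,K)$.

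We have $W(v_j)=0$ for all $j$, and $F_s(v_s)=0$. For $j\ne s$, Lemma 3.2 gives

$$F_s(v_j)\le\big(-1/1200+2\theta^3\big)|d_s-d_j|\le0.$$

By convexity, $F=0$ and $F_s\le0$ on $K$. **Q.E.D.**

The next lemma shows that $F_s$ matters only in its own zone, and that it takes over completely in the core when a sign is wrong.

**Lemma 4.2:** We have $E_s\le4\nu d_s$ everywhere. If $x$ satisfies (3.3), then:

(a) $\lambda_s(x)=0$ when $x\notin Z_s$.

(b) $\lambda_s(x)=1$ when $x\in Z_s^0$ and the coordinatewise sign vector $\mathrm{sign}(z)$ differs from $\sigma_s$.

**Proof:** Write $d=d_s$, $\ \varrho=dist(x,K)$, and $v=\mathcal P_K[x]=\sum_j\pi_jv_j$ with convex weights $\pi_j$. Let $\bar\Delta=\sum_j\pi_j|d_j-d|$, and let $q$ be the component of $x-v$ orthogonal to $U_s$. By sublinearity and Lemma 3.2,

$$\Phi_s(x-v_s)\le\sqrt{\varrho^2-\|q\|^2}-\bar\Delta/600.$$

Since $\beta\tau\le d+\bar\Delta+\beta\varrho$, we also have

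$$\theta\beta|z-z_s|-W(x)\le\nu(d+3\beta\tau)\le\nu(4d+3\bar\Delta+3\beta\varrho).$$

Combining these relations, we obtain

$$E_s(x)\le4\nu d-\frac{\bar\Delta}{2000}-\frac{\nu\varrho}{20}-\frac{\|q\|^2}{4\varrho}, \tag{4.3}$$

where the last term is omitted if $\varrho=0$. This proves the first assertion.

(a) Suppose that $E_s(x)>0$. By (4.3), we have $\varrho\le80d$, $\ \bar\Delta=O(\nu d)$, and $\|q\|=O(\sqrt\nu\,d)$. Since $\|x^\perp\|\le\varrho$, Eq. (3.3) yields $\|y\|\le100d$.

Write $x-c_s=\chi u_s+\tilde q+x^\perp$, with $\tilde q$ orthogonal to $U_s$. By Lemma 3.2,

$$\|\tilde q\|\le\|q\|+\|v-v_s\|\le\|q\|+34\bar\Delta/\beta=O(\theta\beta d).$$

Taking the inner product of the decomposition with $w$ gives $|\chi|\le2(100\eta d+\|\tilde q\|)$. Removing its $y$-block gives

$$\|\bar x-\hat c_s\|\le|\chi|\beta L/2+\|\tilde q\|+\|z_s\|=O(\theta\beta d).$$

Hence $x\in Z_s$.

(b) In the core, Lemma 3.4 gives $d/2\le B_s(x)\le4d$ and $Q_s(x)\le16\theta^4\beta^2d^2$. Throughout the zone, Eq. (3.6) gives $u_s'(x-v_s)\ge B_s(x)/200$, so that $\Phi_s(x-v_s)=B_s(x)$. Thus, for all $x\in Z_s$ satisfying (3.3),

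$$E_s(x)=\Psi\big(B_s(x),Q_s(x)\big)+\theta\beta|z-z_s|-W(x), \tag{4.4}$$

where $\Psi(B,Q)=(1-\nu/16)B-\sqrt{B^2+Q}$.

In the core, the first term is at least $-\nu d/4-16\theta^4\beta^2d\ge-\nu d/2$. If $W(x)=0$, a coordinate with the wrong sign shows that the remaining terms total at least $\nu d$. If $W(x)>0$, the inequality $|z-z_s|\ge|z|-|z_s|$ shows that they total at least $\nu(3\beta\tau-d)\ge\nu d$. Therefore $E_s(x)\ge\nu d/2$. **Q.E.D.**

The subgradients of $F$ and $F_s$ may differ by order $\theta\beta\sqrt m$, so the oracle must know the weight $\lambda_s(x)$ accurately. We show that it can estimate this weight without using $w$ or any future $\psi_i$. Let $J=\lceil3\sqrt m/\theta^5\rceil$.

**Lemma 4.3:** For $1\le s\le t$ and $x\in Z_s$, there is a number $\hat\lambda\in\{0,1/J,\dots,1\}$, determined by $x$, $\sigma_s$, and the $\psi_i$ with $i\le t$, such that

$$\lambda_s(x)\le\hat\lambda\le\lambda_s(x)+3/J$$

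whenever $\mathcal E$ occurs and $x$ is $t$-typical.

**Proof:** Let $d=d_s$ and $\zeta=\bar x-c_s$, and define

$$\hat\chi=\tfrac\beta4h_{s,t}'(p-p_s),\qquad \hat B=\sqrt{(d+\hat\chi)^2+\|y\|^2},\qquad \hat Q=\big[\|\zeta\|^2-\hat\chi^2\big]_+.$$

Let $\tilde\lambda$ be the value given by (4.2) and (4.4) with $(\hat B,\hat Q)$ in place of $(B_s(x),Q_s(x))$. Put $\hat\lambda=\min\{1,(\lceil J\tilde\lambda\rceil+1)/J\}$.

Suppose that $\mathcal E$ occurs and $x$ is $t$-typical. By (3.4), $|\hat\chi-u_s'\zeta|\le\eta L\beta\|\zeta\|$, and $\|\zeta\|\le\beta d$. Eqs. (3.3), (3.6), and (3.7) then give

$$|\hat B-B_s(x)|=O(\eta Ld),\qquad|\hat Q-Q_s(x)|=O(\eta L\beta^2d^2).$$

Both pairs lie in the region $B\ge d/2$, $\ 0\le Q\le\beta^2d^2$. There we have $|\partial\Psi/\partial B|\le3\beta^2$ and $|\partial\Psi/\partial Q|\le1/d$. Hence

$$|\tilde\lambda-\lambda_s(x)|=O(\eta L\beta^2/\nu)=O(\theta^6/\sqrt m)\le1/J,$$

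and the result follows. **Q.E.D.**

We define the nominal answer at stage $t$ by

$$G_t(x)=(1-\hat\lambda)\big(\varphi e_t(x)+g^W\big)+\hat\lambda\,g^Z. \tag{4.5}$$

Here $g^W\in\partial W(x)$ is selected by a fixed rule. If $x\in Z_s$ for some $s\le t$, then $\hat\lambda$ is given by Lemma 4.3, and $g^Z$ is a subgradient of $\theta\beta|z-z_s|$ equal to $\pm\theta\beta\sqrt m$ times a coordinate vector, with ties broken by a fixed rule. Otherwise $\hat\lambda=0$ and $g^Z=0$.

**Lemma 4.4:** If $x$ is $t$-typical and $\mathrm{sign}(z)\ne\sigma_t$, then $G_t(x)$ is within distance $R=1-\gamma$ of $\partial f(x)$.

**Proof:** Let $u$ be the gradient of $dist(\cdot,K)$ at $x$. If $x$ lies in no zone, then $u+g^W\in\partial f(x)$ by Lemma 4.2(a), and (3.8) applies.

Otherwise $x$ lies in exactly one zone $Z_s$, and $s\le t$ by (3.5). By Lemma 4.2(a), the maximum in (4.1) is attained at $s$ and $\lambda=\lambda_s(x)$. Hence, for some $\tilde u$ in the unit ball of $U_s$,

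$$g=(1-\lambda)(u+g^W)+\lambda\big((1-\nu/16)\tilde u+g^Z\big)\in\partial f(x).$$

We have $g-G_t(x)=r^{(1)}+r^{(2)}$, where

$$r^{(1)}=(1-\hat\lambda)\big(u-\varphi e_t(x)\big)+(\hat\lambda-\lambda)u+\lambda(1-\nu/16)\tilde u,\qquad r^{(2)}=(\hat\lambda-\lambda)(g^W-g^Z).$$

If $x\in Z_t^0$, then $\lambda=\hat\lambda=1$ by Lemmas 4.2(b) and 4.3. If $x\notin Z_t^0$, then (3.8) holds. Since $\nu/16\ge\varphi^2/2$, in both cases

$$\|r^{(1)}\|\le1-(1-\hat\lambda+\lambda)\varphi^2/2\le1-\varphi^2/3.$$

The vector $r^{(2)}$ lies in the $(\tau,z)$-blocks, and $\|r^{(2)}\|\le9\theta\beta\sqrt m/J\le3\theta^6\beta$. In these blocks $\tilde u$ vanishes, and by Lemma 3.4 the component of $u$ has norm at most $\|\bar x-c_s\|/(0.9d_s)\le\beta/2$. So the component of $r^{(1)}$ in these blocks has norm at most $\beta$. Recalling that $\varphi^2=\theta^4\beta^2/1600$, we obtain

$$\|g-G_t(x)\|^2\le1-\varphi^2/3+O(\theta^6\beta^2)\le1-\varphi^2/4\le(1-\gamma)^2.$$

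**Q.E.D.**

**Proposition 4.1:** There are absolute constants $\gamma_0,A>0$ with the following property. Let $\gamma\le\gamma_0$, $\kappa\ge2$, $N\ge1$, $n\ge A\Lambda^3$, and $X=\Re^n$. For every method with $N$ calls, there are a convex $C$-Lipschitz function satisfying (1.2) and $dist(x_0,X^*)\le D$, and an oracle (1.3), such that, with probability at least $3/4$,

$$\min_{1\le k\le N+1}dist(x_k,X^*)\ge\frac D5\exp\Big(-\frac{A\Lambda^4N}H\Big).$$

**Proof:** Let

$$m=\Big\lfloor\frac1{A_0}\min\Big\{\frac n{\Lambda^3},\frac{\kappa^2}\gamma\Big\}\Big\rfloor.$$

For $A_0$ large enough, $1+2\theta\beta\sqrt m\le1+\kappa/2\le\kappa$. Since $m\le\kappa^2/\gamma$, there is a constant $A_1\ge10$, depending only on $\theta$, such that $2m(J+1)\le2^{A_1\Lambda}$.

If $m<2A_1\Lambda$, then $\gamma H\le3A_0A_1\Lambda^4$, and the result follows from Prop. 3.1. Otherwise let

$$\bar k=\Big\lfloor\frac m{2A_1\Lambda}\Big\rfloor\ge\frac{\gamma H}{8A_0A_1\Lambda^4},\qquad T=\Big\lceil\frac{N+1}{\bar k}\Big\rceil\le\frac N{\bar k}+1.$$

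Assumption 3.1 holds. Divide $x_1,\dots,x_{N+1}$ into $T$ consecutive stages of $\bar k$ points, the last possibly shorter. Run the method with the nominal answers $G_t$ during stage $t$.

A point of stage $t$ depends only on the seed, on $\sigma_1,\dots,\sigma_t$, and on the $\psi_i$ with $i\le t$. By Lemmas 3.1 and 3.3, with probability at least $7/8$, the event $\mathcal E$ occurs and every point is typical for its stage.

Next, fix $t$ and condition on all the randomness except $\sigma_t$. The answers before stage $t$ are then fixed. An answer during stage $t$ depends on $\sigma_t$ only through the pair $(\hat\lambda,g^Z)$, which has at most $2m(J+1)$ possible values at a given point. As $\sigma_t$ varies, the points of stage $t$ therefore range over a set of size at most

$$\big(2m(J+1)\big)^{\bar k}\le2^{m/2}.$$

Each point has just one sign vector, so the probability that some point of stage $t$ has $\mathrm{sign}(z)=\sigma_t$ is at most $2^{-m/2}$. The sum over all stages is at most $(N+1)2^{-A_1\Lambda}\le1/8$.

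Thus, with probability at least $3/4$, Lemma 4.4 shows that all nominal answers satisfy (1.3) for the function (4.1), and Lemma 3.5 gives

$$dist(x_k,K)\ge d_T/2\ge\tfrac15e^{-2\beta^2N/\bar k},\qquad 1\le k\le N+1.$$

By Lemma 4.1, $f$ belongs to the required class and $X^*=K$. We fix a realization and define the oracle as in the proof of Prop. 3.1. Since $\beta^2/\bar k$ is at most a constant times $\Lambda^4/H$, the result follows. **Q.E.D.**

## 5. IMPLICATIONS FOR SUBGRADIENT AND CUTTING PLANE METHODS

Fix $n,C,\mu,R$, and $D$. Let $\mathcal N(\delta)$ be the least $N\ge1$ for which some method guarantees $dist(x_{N+1},X^*)\le\delta$ with probability at least $1/2$, for every problem and oracle of Section 1. Put

$$\Lambda_\delta=\ln(\kappa/\gamma)+\ln\ln(D/\delta).$$

**Proposition 5.1:** There are absolute constants $\gamma_0,A>0$ such that the following hold whenever $\gamma\le\gamma_0$, $\ \delta\le D/10$, and $n\ge A\Lambda_\delta^3$.

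(a) If $\kappa=1$, then

$$\frac1{A\gamma}\ln\frac D\delta\ \le\ \mathcal N(\delta)\ \le\ \frac A\gamma\ln\frac D\delta.$$

(b) If $\kappa\ge2$, then

$$\frac1{A\Lambda_\delta^4}\min\Big\{\frac n\gamma,\frac{\kappa^2}{\gamma^2}\Big\}\ln\frac D\delta\ \le\ \mathcal N(\delta)\ \le\ A\ln\frac\kappa\gamma\,\min\Big\{\frac n\gamma,\frac{\kappa^2}{\gamma^2}\Big\}\ln\frac D\delta.$$

**Proof:** The upper bounds follow from Prop. 2.1 and from $\lceil(2/\gamma)\ln(D/\delta)\rceil$ successive applications of Prop. 2.2.

In particular, $N=\mathcal N(\delta)\le9(\kappa/\gamma)^2\ln(D/\delta)$, so $\Lambda\le4\Lambda_\delta$, and Props. 3.1 and 4.1 apply. Events of probabilities at least $1/2$ and $3/4$ must intersect. Hence $\delta$ is at least the distance bound in the relevant proposition. Taking logarithms and using $\ln(D/(5\delta))\ge0.3\ln(D/\delta)$ gives the lower bounds. **Q.E.D.**

For example, let $\kappa=1$, $\ \delta=D/10$, and $n=\lceil A\Lambda_\delta^3\rceil$, and let $\gamma\to0$. Gaining a single digit then requires $\exp(\Omega(n^{1/3}))$ calls, whereas $O(n^{4/3})$ calls suffice for a unique minimizer by Prop. 2.2. Thus the passage from a sharp minimum to a sharp set of minima, which leaves the noise threshold of [NeB10] unchanged, can increase the complexity superpolynomially.

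The lower bounds hold for the best point visited. By (1.2), they therefore also bound the quantity $\min_kf(x_k)-f^*$ studied in [NeB10]. They allow $f^*$ to be known, since $f^*=0$ in all our examples.

They also persist if the oracle supplies function values with error at most $\xi$, provided that $D\le\xi\sqrt\gamma/\mu$. To see this, take $\mu=D=1$. By Lemma 3.2, $K$ lies within distance $1+17/\beta$ of $x_0$, and by Lemma 4.2, $0\le f-F\le1$. Hence the known function $\|x-x_0\|+W(x)$, with $W$ omitted in Section 3, approximates $f$ within $19/\beta\le1/\sqrt\gamma$. The oracle can report its values without revealing anything. Some restriction on function values is necessary, since exact values permit minimization in a number of calls polynomial in $n$ and $\ln(\kappa D/\delta)$ [NeY83].

We have not optimized $\gamma_0$ or the logarithmic factors in Prop. 5.1(b). Our results also leave open the dependence on $\gamma$ when $n$ is below the order of $\Lambda_\delta^3$, and in particular when $n$ is fixed.
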